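# Conditional tests for elliptical symmetry without tail conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianco, Boente and Rodrigues test elliptical symmetry through the empirical sine process of robustly standardized data. They prove that this process has a Gaussian limit when the radius satisfies an integral tail condition. We show that, in dimension $p\ge2$, the process converges for *every* elliptical distribution, uniformly in the frequency and in the sub-Gaussian norm with respect to the direction. For each norm in a scale running from this one to the uniform norm, we give a necessary and sufficient condition for convergence. At the uniform end it is exactly their condition. Consequently, the limit theory of the test statistic, under the null hypothesis and under local alternatives, needs no tail assumption. We also prove that their bootstrap is consistent for $S$-estimators and Donoho–Stahel estimators, a question they left open. The main tool is a distribution-free maximal inequality for the empirical characteristic function over all centred ellipsoids.

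**Key Words:** Bootstrap, Elliptical symmetry, Empirical characteristic function, Rademacher chaos, Robust estimation

**AMS Subject Classification:** 62H15; 60F17; 62F35; 62F40

## 1 Introduction

Robust multivariate methods are usually justified at elliptical models whose radial distribution is left unspecified. A test of that assumption should therefore be valid however heavy the tails are.

Zhu and Neuhaus (2003) based such a test on the imaginary part of the empirical characteristic function, after standardizing by the sample mean and covariance matrix. Their theory requires four moments. Bianco, Boente and Rodrigues (2015), henceforth BBR, used robust estimators instead. Their Theorem 3.1 gives the uniform convergence of the underlying process when there is no atom at the centre and

$$\int_0^1\sqrt{\log H_u}\,du<\infty. \tag{1}$$

Here $H_u$ is the smallest $H\ge1$ that the Mahalanobis radius exceeds with probability at most $u^2$. Their test is calibrated by a bootstrap whose asymptotic validity they leave open.

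In this paper we determine the behaviour of the process at every elliptical distribution. It always converges in a norm that is uniform in the frequency and dominates every $L^q$ norm, $q<\infty$, in the direction. This is more than the test requires. We also find exactly how far the norm can be strengthened for a given distribution. The theorem of BBR is one case of this characterization, and its converse is another. We then prove that the bootstrap is consistent for both families of robust estimators that they use.

Section 2 recalls the statistic and discusses earlier work. The limit theorems are stated in Section 3 and the bootstrap is treated in Section 4. Proofs are given in Appendices A and B, and the maximal inequalities on which they rest are proved in Appendix C. For finite-sample performance we refer to the simulations in BBR.

## 2 Test statistic

Throughout, $p\ge2$, $\mathcal S_p$ is the unit sphere of $\mathbb R^p$, $v$ is the uniform probability on $\mathcal S_p$, and $\|\cdot\|_q$ is the norm of $L^q(v)$. Euclidean and operator norms are written $\|\cdot\|$. We write $X\sim\mathcal E_p(\mu,\Sigma,\psi)$ when $\Sigma$ is positive definite and $Z=\Sigma^{-1/2}(X-\mu)$ has characteristic function $\psi(\|u\|^2)$. The radius is $S=\|Z\|$. For i.i.d. observations $X_1,\dots,X_n$, the variables $Z_i$ and $S_i$ are defined in the same way.

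Given estimators $m_n$ and $V_n$ of location and scatter, let

$$W_n(t,a)=\frac1{\sqrt n}\sum_{i=1}^n\sin\{t\,a^\top V_n^{-1/2}(X_i-m_n)\},\qquad T_n=\int_{\mathbb R}\|W_n(t,\cdot)\|_2^2\,dw(t).$$

The hypothesis $H_0$ of elliptical symmetry is rejected when $T_n$ is large. BBR take for $w$ a compactly supported weight function. We allow any Borel measure such that

$$\int(1+t^2)\,dw(t)<\infty,\qquad w(\mathbb R\setminus\{0\})>0. \tag{2}$$

This includes Gaussian weights and the finite grids used in computation.

The uniform convergence of the empirical characteristic process with known parameters is well understood. Csörgő (1981a) showed that it can fail under very heavy tails. Marcus (1981) and Csörgő (1981b) characterized it by an entropy integral. On the line, Yukich (1985) turned this into a tail criterion under a monotonicity assumption on the density.

With estimated parameters, Henze *et al.* (2003) obtained Hilbert space and permutation limit theorems for closely related statistics. They standardize by the sample mean and covariance matrix, so moments are needed. The same is true of the recent omnibus tests of Tang and Li (2024) and Tang *et al.* (2025). We know of no limit theorem for $W_n$ with estimated scatter when (1) fails.

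The difficulty is that $W_n(t,\cdot)$ evaluates the empirical characteristic function on an ellipsoid that depends on $t$ and on the data. When (1) fails, the sine functions do not form a Donsker class, and the usual equicontinuity argument is not available.

## 3 Asymptotic behaviour of the test statistic

Let $\mathcal I$ be a compact interval with nonempty interior. For a nondecreasing function $\phi:[2,\infty)\to[1,\infty)$, a function $g$ on $\mathcal S_p$ and a function $f$ on $\mathcal I\times\mathcal S_p$, put

$$\|g\|_{(\phi)}=\sup_{q\ge2}\frac{\|g\|_q}{\phi(q)},\qquad \|f\|_\phi=\sup_{t\in\mathcal I}\|f(t,\cdot)\|_{(\phi)}.$$

Let $\mathbb B_\phi$ be the closure of $C(\mathcal I\times\mathcal S_p)$ among the maps $\mathcal I\to L^2(v)$ of finite norm. It is a separable Banach space.

The choice $\phi\equiv1$ gives $C(\mathcal I\times\mathcal S_p)$ with the uniform norm. The choice $\phi_0(q)=\sqrt q$ gives the sub-Gaussian norm in the direction. The functionals

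$$f\mapsto\int f(t,a)h(a)\,dv(a),\qquad t\in\mathcal I,\quad h\in C(\mathcal S_p), \tag{3}$$

are continuous and separate points, so they determine distributions on $\mathbb B_\phi$. Covariance kernels are understood through them.

The assumptions on the estimators are those of BBR. In particular, no rate is required of $V_n$.

**A1.** $V_n\to\Sigma$ in probability.

**A2.** $\sqrt n\,\Sigma^{-1/2}(m_n-\mu)=n^{-1/2}\sum_i\alpha(S_i)Z_i+o_{\mathbb P}(1)$, where $\mathbb E\,S^2\alpha^2(S)<\infty$.

### 3.1 Behaviour under the null hypothesis

Define

$$k(t,a,z)=\sin(t\,a^\top z)-t\,\psi(t^2)\,\alpha(\|z\|)\,a^\top z,$$

$$\tau(y)=\mathbb P(S>e^{y^2})^{1/2},\qquad J(q)=\int_0^{\sqrt q}\tau(y)\,dy.$$

We have $\sqrt{\log H_u}>y$ if and only if $u<\tau(y)$. Hence the integral in (1) equals $J(\infty)$, and (1) says that $J$ is bounded.

**Theorem 3.1.** *Let $X\sim\mathcal E_p(\mu,\Sigma,\psi)$ be any elliptical distribution, and assume A1 and A2.*

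*a) $W_n$ converges in distribution in $\mathbb B_{\phi_0}$ to a centred Gaussian element $W$ with covariance kernel $\mathbb E\,k(t,a,Z)k(s,b,Z)$.*

*b) For any $\phi$, the sequence $W_n$ converges in distribution in $\mathbb B_\phi$ if and only if*

$$J\text{ is bounded}\qquad\text{or}\qquad\lim_{q\to\infty}J(q)/\phi(q)=0. \tag{4}$$

*The limit is then $W$.*

*c) If (1) fails, then $\sup_{a}|W_n(t,a)|\to\infty$ in probability for every $t\in\mathcal I\setminus\{0\}$.*

**Remark 3.1.** With $\phi\equiv1$, part b) gives Theorem 3.1 of BBR, without their assumption $\mathbb P(X=\mu)=0$, and also its converse. This endpoint is the case closest to the entropy criteria recalled in Section 2.

As an example, suppose that $\mathbb P(S>x)\asymp(\log x)^{-\theta}$. Then (1) holds only for $\theta>1$. For $\theta=1$, convergence holds exactly when $\phi(q)/\log q\to\infty$. For $0<\theta<1$, it holds exactly when $\phi(q)/q^{(1-\theta)/2}\to\infty$.

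**Remark 3.2.** The norm in a) is the strongest one in the scale that works for all elliptical distributions. Indeed, suppose that $\phi(q_j)/\sqrt{q_j}\to0$ along some $q_j\uparrow\infty$. Choose a radial law with $\tau(\sqrt{q_j})\ge\max\{\phi(q_j)/\sqrt{q_j},\,q_j^{-1/4}\}$ for large $j$. Then $J(q_j)\ge\max\{\phi(q_j),q_j^{1/4}\}$, so (4) fails. For $p=1$ all the norms are equivalent to the uniform norm, which explains the restriction $p\ge2$.

**Remark 3.3.** The reason behind a) is the following inequality. Let $\varphi_n$ be the empirical characteristic function of an i.i.d. sample from *any* distribution on $\mathbb R^p$, with characteristic function $\varphi$. Then

$$\mathbb E\sup_{A\in\mathbb R^{p\times p}}\ \sup_{q\ge2}\ \frac1q\left(\int\big|\sqrt n\,(\varphi_n-\varphi)(Aa)\big|^q\,dv(a)\right)^{2/q}\le C_p, \tag{5}$$

where $C_p$ depends only on $p$. For $q=2$, the integral is a squared kernel distance. Bounding suprema of such distances by a Rademacher chaos of order two indexed by a VC class is an idea found in Sriperumbudur (2016); see also Ying and Campbell (2010). We use chaoses of all orders, together with the Fourier decay of $v$.

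The limits on different intervals are compatible, so $W$ may be regarded as defined for all real $t$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, if $w$ satisfies (2), then $T_n$ converges in distribution to $T=\int\|W(t,\cdot)\|_2^2\,dw(t)$. Moreover, for each $2\le q<\infty$, $\sup_{t\in\mathcal I}\|W_n(t,\cdot)\|_q$ converges in distribution to $\sup_{t\in\mathcal I}\|W(t,\cdot)\|_q$.*

### 3.2 Behaviour under the alternative

As BBR point out, a statistic based on sines cannot detect centrally symmetric alternatives, and our results do not change this. For local alternatives we have the following.

**Theorem 3.2.** *Let $X_{in}=\mu+\Sigma^{1/2}Z_{in}$, where the pairs $(Z_i,Z_{in})$, $i\le n$, are i.i.d., $Z_1$ has characteristic function $\psi(\|u\|^2)$, and $Z_{1n}-Z_1\to0$ in probability. Assume that:*

*i) the estimators computed from the $X_{in}$ satisfy A1, and satisfy A2 with a constant vector $d$ added to its right-hand side;*

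*ii) $\sqrt n\,\mathbb E\sin(u^\top Z_{1n})\to D(u)$ uniformly for $\|u\|\le K$, where $K>\max_{t\in\mathcal I}|t|$.*

*Then $W_n$ converges in distribution in $\mathbb B_{\phi_0}$ to $W+\Delta$, where*

$$\Delta(t,a)=D(ta)-t\,\psi(t^2)\,a^\top d.$$

*If $w$ is finite and supported in $\mathcal I$, then $T_n$ converges in distribution to $\int\|(W+\Delta)(t,\cdot)\|_2^2\,dw(t)$.*

**Remark 3.4.** Theorem 3.2 of BBR concerns the case $d=0$ and $Z_{in}=Z_i+n^{-1/(2\ell)}Y_i$, where $\mathbb E\{(u^\top Y)^s\sin^{(s)}(u^\top Z)\}=0$ for $1\le s<\ell$ and $\|u\|\le K$. If $\mathbb E\|Y\|^\ell<\infty$, Taylor's formula and dominated convergence give ii) with

$$D(u)=\mathbb E\{(u^\top Y)^\ell\sin^{(\ell)}(u^\top Z)\}/\ell!\,.$$

Their conclusion therefore holds with none of their conditions on $H_u$, and with $\ell$ moments of $Y$ instead of $2\ell$.

## 4 Bootstrap method

The bootstrap of BBR has three steps.

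**Step 1.** Compute $\widehat S_i=\|V_n^{-1/2}(X_i-m_n)\|$. Set $X_i^\star=\widehat S_iU_i$, where the $U_i$ have law $v$ and are independent of each other and of the data.

**Step 2.** Recompute the estimators from the $X_i^\star$, obtaining $m^\star$ and $V^\star$. Form the corresponding process $W_n^\star$ and statistic $T_n^\star$.

**Step 3.** By repetition, approximate the $p$-value $\mathbb P^\star(T_n^\star\ge T_n)$, where $\mathbb P^\star$ is conditional on the data.

Assumption A2 concerns a single distribution and gives no information on $m^\star$. We therefore work with specific estimators, both of which are affine equivariant.

**(S) $S$-estimators.** Let $\rho(0)=0$, with $\rho$ strictly increasing on $[0,c_0]$ and constant afterwards. Let $z\mapsto\rho(\|z\|)$ be of class $C^2$, with gradient $\Psi$. For a given $0<b_0<\rho(c_0)$, the pair $(m_n,V_n)$ minimizes $\det V$ subject to

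$$n^{-1}\sum_i\rho(\|V^{-1/2}(X_i-m)\|)\le b_0.$$

We assume that $S>0$ a.s., that $(\mu,\Sigma)$ is the unique solution of the population problem, and that $\beta=p^{-1}\mathbb E\operatorname{div}\Psi(Z)\ne0$.

**(DS) Donoho–Stahel estimators.** Here $m_n$ and $V_n$ are the weighted mean and covariance matrix with weights proportional to

$$\omega\left(\sup_{a\in\mathcal S_p}\frac{|a^\top X_i-\operatorname{med}_j a^\top X_j|}{\operatorname{MAD}_j\,a^\top X_j}\right).$$

Medians of an even number of values are midpoints. Let $\sigma$ be the median of $|a^\top Z|$. We assume the following:

- $\omega\ge0$ is continuous, and is $C^1$ outside a finite set that $S/\sigma$ avoids a.s.;
- $\omega(r)+|\omega'(r)|\le C(1+r)^{-2}$ and $\mathbb E\,\omega(S/\sigma)>0$;
- $\mathbb E(1/S)<\infty$.

The free scale of $\Sigma$ is fixed by $\mathbb E\,S^2\omega(S/\sigma)=p\,\mathbb E\,\omega(S/\sigma)$.

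Neither set of conditions restricts the tails. For Tukey's biweight, (S) holds, with the appropriate scale of $\Sigma$, whenever $Z$ has a density strictly decreasing in $\|z\|$. In that case uniqueness is due to Davies (1987), and integration by parts gives $\beta>0$. The weights $\omega(r)=\min(1,c^2/r^2)$ satisfy (DS) whenever $X$ has a density that is bounded near $\mu$.

**Theorem 4.1.** *Let $X\sim\mathcal E_p(\mu,\Sigma,\psi)$, and assume (S) or (DS). Then A1 and A2 hold. The conditional law of $W_n^\star$ on $\mathbb B_{\phi_0}$ converges weakly, in probability, to the law of $W$. If $w$ satisfies (2), then*

$$\sup_x|\mathbb P^\star(T_n^\star\le x)-\mathbb P(T_n\le x)|\to0\quad\text{in probability},$$

*and the $p$-value converges in distribution to the uniform law on $[0,1]$.*

**Remark 4.1.** For i.i.d. samples, expansions of these estimators are due to Davies (1987), Lopuhaä (1989) and Zuo *et al.* (2004). We need them for triangular arrays with prescribed radii. For $S$-estimators we adapt the classical argument. For Donoho–Stahel estimators, a sign symmetrization removes the need to expand the MAD. A univariate precedent for bootstrapping a symmetry test with an estimated centre is Arcones and Giné (1991).

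## Appendix A: Proofs of Theorems 3.1 and 3.2

Positive constants $c,C$ may change from line to line and never depend on $n$. We write VW for van der Vaart and Wellner (1996).

We use the following chaining bound (VW, Theorem 2.2.4 and Corollary 2.2.5). Let $\Phi(x)=x^r$ or $\Phi(x)=e^{x^2}-1$. Suppose that the increments of a separable process have $\Phi$-Orlicz norm bounded by a semimetric with covering numbers $N(\eta)$. Then the supremum of the increments has Orlicz norm at most $C_\Phi\int_0^{\rm diam}\Phi^{-1}(N(\eta))\,d\eta$. By the same theorem, processes on a Euclidean ball with increments that are sub-Gaussian with respect to $C\|u-u'\|$ are uniformly equicontinuous in probability.

For independent random vectors $Z_1,\dots,Z_n$ and $M\ge0$, put

$$G_n^M(u)=\frac1{\sqrt n}\sum_i\Big\{\sin(u^\top Z_i)1_{\{\|Z_i\|>M\}}-\mathbb E\sin(u^\top Z_i)1_{\{\|Z_i\|>M\}}\Big\},\qquad G_n=G_n^0.$$

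We write $G(A\,\cdot)$ for the function $a\mapsto G(Aa)$ on $\mathcal S_p$. Finally, let

$$R_j=\exp(4^j),\qquad\tau_j=\tau(2^j)=\mathbb P(S>R_j)^{1/2}.$$

The next lemma is proved in Appendix C.

**Lemma A.1.** *a) For arbitrary independent $Z_i$, and with $C$ depending only on $p$,*

$$\mathbb E\sup_{A}\|G_n^M(A\,\cdot)\|_{(\phi_0)}^2\le\frac Cn\sum_i\mathbb P(\|Z_i\|>M).$$

*b) Let the $Z_i$ be copies of the spherical vector $Z$, and assume (4). For all $K,\epsilon>0$ there is $M$ such that*

$$\mathbb P\Big(\sup_{\|A\|\le K}\|G_n^M(A\,\cdot)\|_{(\phi)}>\epsilon\Big)<\epsilon\qquad\text{for all }n. \tag{A.1}$$

The following expansion serves for the null hypothesis, the local alternatives and the bootstrap.

**Lemma A.2.** *Let $Z_{1n},\dots,Z_{nn}$ be independent, with average law converging weakly to that of $Z$, and define $G_n$ from them. Assume that*

$$D_n(u)=n^{-1/2}\sum_i\mathbb E\sin(u^\top Z_{in})\to D(u)$$

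*uniformly for $\|u\|\le K$, where $K>\max_{\mathcal I}|t|$. Let $B_n$ be random matrices tending to $I$ in probability, and let $b_n=O_{\mathbb P}(n^{-1/2})$. Suppose either that $\phi=\phi_0$, or that all $Z_{in}$ are copies of $Z$ and (4) holds.*

*Then the processes $G_n(ta)$ are tight in $\mathbb B_\phi$ and, in that space,*

$$\frac1{\sqrt n}\sum_i\sin\{(tB_na)^\top(Z_{in}-b_n)\}=G_n(ta)+D(ta)-t\,\psi(t^2)\,a^\top\sqrt n\,b_n+o_{\mathbb P}(1).$$

**Proof.** In both cases, given $\epsilon>0$, Lemma A.1 provides an $M$ satisfying (A.1). In the first case this uses the tightness of the average laws.

The process $G_n-G_n^M$ vanishes at $0$. By Hoeffding's inequality, its increments are sub-Gaussian with respect to $CM\|u-u'\|$. It is therefore tight in the space of continuous functions on $\{\|u\|\le K\}$.

Since $\|\cdot\|_\phi$ is dominated by the uniform norm, $G_n(ta)$ lies within $\epsilon$ of a fixed compact subset of $\mathbb B_\phi$ with probability at least $1-2\epsilon$. As $\epsilon$ is arbitrary and $\mathbb B_\phi$ is complete, tightness follows. The same decomposition gives

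$$\|G_n(tB_na)-G_n(ta)\|_\phi\to0\quad\text{in probability.}$$

With $u=tB_na$, the left-hand side of the expansion equals

$$\cos(u^\top b_n)\{G_n(u)+D_n(u)\}-\sqrt n\sin(u^\top b_n)\,\frac1n\sum_i\cos(u^\top Z_{in}). \tag{A.2}$$

By Chebyshev's inequality, the empirical law of the $Z_{in}$ converges weakly, in probability, to the law of $Z$. Hence the last average converges to $\psi(\|u\|^2)$ uniformly on compact sets. Uniformly in $(t,a)$, we also have

$$\cos(u^\top b_n)=1+o_{\mathbb P}(1),\qquad \sqrt n\sin(u^\top b_n)=t\,a^\top\sqrt n\,b_n+o_{\mathbb P}(1).$$

The functions $D$ and $\psi$ are continuous, and the expansion follows. ∎

**Proof of Theorem 3.1.**

*Part a) and sufficiency in b).* Apply Lemma A.2 with

$$Z_{in}=Z_i,\qquad B_n=\Sigma^{1/2}V_n^{-1/2},\qquad b_n=\Sigma^{-1/2}(m_n-\mu),\qquad D_n=0.$$

By A2, $W_n=n^{-1/2}\sum_ik(\cdot,\cdot,Z_i)+o_{\mathbb P}(1)$, and this sequence is tight. The multivariate central limit theorem, applied to the functionals (3), identifies the limit.

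*A lower bound.* Fix $t\in\mathcal I\setminus\{0\}$. Let $g$ be a measurable centred Gaussian process on $\mathcal S_p$ with covariance $\mathbb E\sin(ta^\top Z)\sin(tb^\top Z)$. Its law is rotation invariant. Moreover, $W(t,\cdot)$ has the law of $a\mapsto g(a)-a^\top N$, for a vector $N$ that is jointly Gaussian with $g$. We claim that

$$\mathbb E\|g\|_q\ge c\,J(q)-C\qquad(q\ge2). \tag{A.3}$$

The argument is a Gaussian comparison in the spirit of Marcus and Shepp (1970), restricted to sets of at most $e^q$ points.

Let $\mathcal D\subset\mathcal S_p$ be finite and let $O$ be a Haar distributed rotation. Then $\|g\|_q^q=|\mathcal D|^{-1}\mathbb E_O\sum_{a\in\mathcal D}|g(Oa)|^q$. Jensen's inequality and rotation invariance give

$$\mathbb E\|g\|_q\ge|\mathcal D|^{-1/q}\,\mathbb E\max_{a\in\mathcal D}g(a). \tag{A.4}$$

Let $\Omega(r)=\int\cos(ra_1)\,dv(a)$, which tends to $0$ at infinity because $p\ge2$. Let $e_\theta=(\cos\theta,\sin\theta,0,\dots,0)$. If $0<h=|\theta-\theta'|\le1$, then

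$$\mathbb E\{g(e_\theta)-g(e_{\theta'})\}^2=\mathbb E\big\{1-\Omega(2tS)-\Omega(2tS\sin\tfrac h2)+\Omega(2tS\cos\tfrac h2)\big\}.$$

The expression in braces on the right is a conditional second moment, so it is nonnegative. It is at least $1/2$ when $Sh\ge\kappa$, for a constant $\kappa=\kappa(p,t)$. Therefore

$$\mathbb E\{g(e_\theta)-g(e_{\theta'})\}^2\ge\tfrac12\,\mathbb P(S\ge\kappa/h). \tag{A.5}$$

Choose $j_0\ge1$ with $\log(2\kappa)\le4^{j_0}/2$, and let $l\ge j_0$. For $j_0\le j\le l$, set

$$n_j=2^{4^{j-1}},\qquad\delta_{j_0-1}=1,\qquad\delta_j=\delta_{j-1}/(2n_j).$$

Then $\log(1/\delta_j)\le4^j/2$, so $2\kappa/\delta_j\le R_j$. Let $\mathcal D$ consist of the points $e_\theta$ with $\theta=\sum_{j=j_0}^li_j\delta_j$ and integers $0\le i_j<n_j$. We have $|\mathcal D|\le\exp(4^l)$.

Since $(n_j-1)\delta_j\le(\delta_{j-1}-\delta_j)/2$, all these angles lie in $[0,1/2]$. For the same reason, two angles whose digits first differ at level $j$ are at least $\delta_j/2$ apart. By (A.5), the corresponding increment of $g$ has variance at least $\tau_j^2/2$.

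Put $s_j^2=\tau_j^2-\tau_{j+1}^2$ for $j<l$, and $s_l=\tau_l$. With independent standard normal variables $N_{i_{j_0},\dots,i_j}$, define

$$\Gamma(i_{j_0},\dots,i_l)=\frac12\sum_{j=j_0}^ls_j\,N_{i_{j_0},\dots,i_j}.$$

The corresponding increment of $\Gamma$ has variance exactly $\tau_j^2/2$. The Sudakov–Fernique inequality thus gives $\mathbb E\max_{\mathcal D}g\ge\mathbb E\max\Gamma$.

Choose the digits successively so as to maximize each new summand. Using $\tau_j\le s_j+\dots+s_l$, we obtain

$$\mathbb E\max\Gamma\ge c\sum_{j=j_0}^l2^js_j\ge\frac c2\sum_{j=j_0}^l2^j\tau_j\ge\frac c2\{J(4^{l+1})-2^{j_0}\}.$$

Together with (A.4), this proves (A.3) for $4^l\le q\le4^{l+1}$. For $q<4^{j_0}$ it suffices to enlarge $C$.

*Necessity in b).* If $W_n$ converges in $\mathbb B_\phi$, the functionals (3) show that the limit is $W$. Fernique's integrability theorem gives $\mathbb E\|W\|_\phi<\infty$. If $\phi$ is bounded, (A.3) shows that $J$ is bounded.

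If $\phi$ is unbounded, then $\|f(t,\cdot)\|_q/\phi(q)\to0$ for every continuous $f$, and hence for every $f\in\mathbb B_\phi$. By dominated convergence, $\mathbb E\|W(t,\cdot)\|_q/\phi(q)\to0$. Now (A.3) yields $J(q)/\phi(q)\to0$.

*Part c).* The Gaussian Poincaré inequality gives $\operatorname{Var}\|g\|_q\le\sup_a\mathbb Eg^2(a)\le1$. If $J$ is unbounded, (A.3) therefore implies that $\|W(t,\cdot)\|_q\to\infty$ in probability as $q\to\infty$. By a), for all $x$ and $q$,

$$\liminf_n\mathbb P\big(\sup_a|W_n(t,a)|>x\big)\ge\mathbb P(\|W(t,\cdot)\|_q>x).$$

Letting $q\to\infty$ finishes the proof. ∎

**Proof of Corollary 3.1.** The continuous mapping theorem gives the second assertion, and also the first when the integral is restricted to $|t|\le L$. By (A.2) and Lemma A.1 a), simultaneously for all real $t$,

$$\|W_n(t,\cdot)\|_2\le\sup_A\|G_n(A\,\cdot)\|_2+|t|\sqrt n\,\|B_n^\top b_n\|\le(1+|t|)\,O_{\mathbb P}(1). \tag{A.6}$$

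Also, $\mathbb E\|W(t,\cdot)\|_2^2\le C(1+t^2)$. By (2), the contributions of $|t|>L$ to $T_n$ and to $T$ are uniformly negligible as $L\to\infty$. ∎

**Proof of Theorem 3.2.** Apply Lemma A.2 with $\phi=\phi_0$ and the same $B_n,b_n$. The difference $G_n(ta)-n^{-1/2}\sum_i\sin(ta^\top Z_i)$ is centred, and its variance is at most

$$\mathbb E\min(2,K\|Z_{1n}-Z_1\|)^2\to0.$$

Hence the functionals (3) of the tight sequence $W_n-\Delta$ have the same limits as under $H_0$. ∎

## Appendix B: Proof of Theorem 4.1

**Lemma B.1.** *Assume (S) or (DS). Let $r_i=r_{in}\ge0$ be deterministic numbers whose empirical law converges weakly to the law of $S$. Under (DS), assume also that*

$$n^{-1}\sum_i\min(1/r_i,\sqrt n)\to\mathbb E(1/S). \tag{B.1}$$

*Let $(m,V)$ be the estimators computed from $Y_i=r_iU_i$, where the $U_i$ are i.i.d. with law $v$. Then $V\to I$ in probability and*

$$\sqrt n\,m=n^{-1/2}\sum_i\alpha(r_i)Y_i+o_{\mathbb P}(1).$$

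*The function $\alpha$ does not depend on the array, and $r\alpha(r)$ is bounded and continuous on $(0,\infty)$.*

**Proof under (S).** The empirical law $Q_n$ of the $Y_i$ converges weakly, in probability, to the law $Q$ of $Z$. For consistency we may pass to subsequences and treat $Q_n\to Q$ as deterministic. Since $S>0$ a.s., $Q$ charges no hyperplane.

We have $Q(0<\|z\|<c_0)>0$. Thus, for each $\eta>0$, the pair $(0,(1+\eta)I)$ satisfies the population constraint strictly, and so is feasible for $Q_n$ when $n$ is large.

For any feasible pair, the ellipsoid $\{\|V^{-1/2}(z-m)\|\le c_0\}$ has $Q_n$-mass at least $1-b_0/\rho(c_0)$. By tightness it meets a fixed ball. Its shortest axis cannot tend to zero along a subsequence, since $Q$ would then charge a hyperplane. So, for large $n$, the feasible pairs with $\det V\le2$ lie in a fixed compact set of pairs with $V$ positive definite. Minimizers therefore exist. Each of their limit points is feasible for $Q$ and has determinant at most $1$, so it equals $(0,I)$.

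A minimizer satisfies $\sum_i\Psi(V^{-1/2}(Y_i-m))=0$, since otherwise we could move $m$ and then shrink $V$. The derivative of $\Psi$ is continuous and compactly supported, with mean $\beta I$ under $Q$. Taylor's formula gives

$$\{\beta I+o_{\mathbb P}(1)\}\sqrt n\,m=n^{-1/2}\sum_i\Psi(V^{-1/2}Y_i).$$

The process $A\mapsto n^{-1/2}\sum_i\Psi(AY_i)$ is centred, because $\Psi$ is odd. On $\|A-I\|\le1/2$, the maps $A\mapsto\Psi(Ay)$ are Lipschitz uniformly in $y$, so the process is sub-Gaussian with respect to $C\|A-A'\|$. We may therefore replace $V^{-1/2}$ by $I$ on the right. This proves the lemma with $\alpha(r)=\rho'(r)/(\beta r)$.

**Proof under (DS).** Let $\varrho=\mathbb E(1/S)$, and let $\gamma_0(1-x^2)^{(p-3)/2}$ be the density of $a^\top U_1$ on $(-1,1)$. Let $\widehat F_a$ be the empirical distribution function of the $a^\top Y_i$. Its mean $F_n$ does not depend on $a$, and converges uniformly to the continuous distribution function of $a^\top Z$. We use three facts.

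(i) For large $n$, $F_n(x')-F_n(x)\ge c(x'-x)$ whenever $x<x'$ lie in a fixed neighbourhood of $\sigma$. Indeed, $\mathbb P(S>\sigma)\ge1/2$, so a positive fraction of the $r_i$ lie in a compact subset of $(\sigma,\infty)$. For these indices, the density of $a^\top Y_i$ is bounded below near $\sigma$.

(ii) For each $x$, $\sqrt n\{F_n(x/\sqrt n)-1/2\}\to\gamma_0\varrho x$. To see this, let $\eta>0$ not be an atom of $S$. The terms with $r_i>\eta$ contribute $\gamma_0x\,\mathbb E(S^{-1}1_{\{S>\eta\}})$ in the limit. The others contribute at most

$$C_x\,n^{-1}\sum_{r_i\le\eta}\min(1/r_i,\sqrt n)$$

in absolute value. By (B.1), this tends to $C_x\mathbb E(S^{-1}1_{\{S\le\eta\}})$. Now let $\eta\to0$.

(iii) The process $\mathbb G_n(a,x)=\sqrt n\{\widehat F_a(x)-F_n(x)\}$ is bounded in probability and asymptotically equicontinuous on compact sets. For a bounded VC class and row-wise independent variables, this holds once the average mean square increments between nearby indices are uniformly small (VW, Theorem 2.11.1). Half-spaces form a VC class. For indices at distance at most $\delta$, and any $M$, those increments are bounded by

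$$n^{-1}\#\{i:r_i>M\}+\sup_x\{F_n(x+2(M+1)\delta)-F_n(x-2(M+1)\delta)\}.$$

*The medians.* Let $h_n(a)=\sqrt n\operatorname{med}_ia^\top Y_i$, a continuous odd function of $a$. By (ii) and (iii), for each $x$ and uniformly in $a$,

$$\sqrt n\{\widehat F_a(x/\sqrt n)-1/2\}=\gamma_0\varrho x+\mathbb G_n(a,0)+o_{\mathbb P}(1).$$

Monotonicity in $x$ gives $h_n=-\mathbb G_n(\cdot,0)/(\gamma_0\varrho)+o_{\mathbb P}(1)$ uniformly. In particular, $h_n$ is tight in $C(\mathcal S_p)$. Since $\int1_{\{a^\top U>0\}}\,a\,dv(a)=\gamma_0U/(p-1)$ for $U\in\mathcal S_p$, we get

$$\int h_n(a)\,a\,dv(a)=\frac1{(p-1)\varrho\sqrt n}\sum_{r_i>0}U_i+o_{\mathbb P}(1). \tag{B.2}$$

*The scales.* Let $\widehat\sigma(a,x)$ be the median of the $n$ numbers $|a^\top Y_i-x|$. Let $\widetilde\sigma(a,x)$ be the median of the $2n$ numbers $|\pm a^\top Y_i-x|$. The function $\widetilde\sigma$ is continuous, even in each argument and $1$-Lipschitz in $x$. It does not change when the signs of the $Y_i$ are changed.

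Fix $K$. By (i) and (iii), both medians converge in probability to $\sigma$, uniformly in $a$ and $|x|\le K/\sqrt n$. The proportion of indices with $|a^\top Y_i-x|\le s$ is $\widehat F_a(s+x)+\widehat F_{-a}(s-x)-1$. By (iii), uniformly in these $a,x$ and in $s$ within any shrinking neighbourhood of $\sigma$, this proportion equals

$$F_n(s+x)+F_n(s-x)-1+n^{-1/2}\{\mathbb G_n(a,\sigma)+\mathbb G_n(-a,\sigma)\}+o_{\mathbb P}(n^{-1/2}).$$

The main terms are even in $x$, so the same expansion holds for the $2n$ numbers. By (i), increasing $s$ by $\eta/\sqrt n$ increases the main terms by at least $2c\eta/\sqrt n$. Comparing the points where the two proportions cross $1/2$, we obtain

$$\sup_{a,\ |x|\le K/\sqrt n}|\widehat\sigma(a,x)-\widetilde\sigma(a,x)|=o_{\mathbb P}(n^{-1/2}). \tag{B.3}$$

*Reduction to a fixed function.* For functions $h,s$ on $\mathcal S_p$ with $|h|\le K$ and $\sigma/2\le s\le2\sigma$, put

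$$\mathcal O(y;h,s)=\sup_a\frac{|a^\top y-h(a)/\sqrt n|}{s(a)}.$$

We have $1+\mathcal O(y;h,s)\ge c(1+\|y\|)$. The bound on $\omega'$ therefore gives, for all $y$,

$$\|y\|\,\big|\omega(\mathcal O(y;h,s))-\omega(\mathcal O(y;h',s'))\big|\le C\big\{n^{-1/2}\|h-h'\|_\infty+\|s-s'\|_\infty\big\}. \tag{B.4}$$

Define $s_h(a)=\widetilde\sigma(a,h(a)/\sqrt n)$ and

$$L_n(h)=n^{-1/2}\sum_i\omega(\mathcal O(Y_i;h,s_h))\,Y_i.$$

Let $\omega_i$ be the actual Donoho–Stahel weights. By (B.3) and (B.4),

$$n^{-1/2}\sum_i\omega_iY_i=L_n(h_n)+o_{\mathbb P}(1).$$

Moreover, with probability tending to one, $L_n$ is Lipschitz on $\{\|h\|_\infty\le K\}$ with a fixed constant. Put $\lambda=-\sigma^{-1}\mathbb E\,S\omega'(S/\sigma)$. We show below that, for each fixed continuous odd $h$,

$$L_n(h)=n^{-1/2}\sum_i\omega(r_i/\sigma)Y_i+\lambda\int h(a)\,a\,dv(a)+o_{\mathbb P}(1). \tag{B.5}$$

By the Lipschitz property, (B.5) then holds uniformly on compact sets of odd functions. Hence it holds at $h=h_n$.

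*Proof of (B.5).* Write $\omega_i^\pm=\omega(\mathcal O(\pm Y_i;h,s_h))$. Then

$$L_n(h)=\frac1{\sqrt n}\sum_i\frac{\omega_i^++\omega_i^-}2\,Y_i+\frac1n\sum_i\sqrt n\,\frac{\omega_i^+-\omega_i^-}2\,Y_i.$$

Condition on the unordered pairs $\{Y_i,-Y_i\}$. The coefficients in the first sum are then fixed, and the signs are independent and symmetric. The difference between this sum and $n^{-1/2}\sum_i\omega(r_i/\sigma)Y_i$ has conditional mean zero. By (B.4), its conditional second moment is at most

$$C\big(n^{-1/2}\|h\|_\infty+\|s_h-\sigma\|_\infty\big)^2=o_{\mathbb P}(1).$$

For the second sum, note that $h$ is odd and $s_h$ is even, so

$$\mathcal O(\pm y;h,s_h)=\max_a\{a^\top y\mp h(a)/\sqrt n\}/s_h(a).$$

Both maximizers tend to $y/\|y\|$ in probability, uniformly for $\|y\|$ in compact subsets of $(0,\infty)$. Evaluating each function at the maximizer of the other gives, with the same uniformity,

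$$\sqrt n\,\{\mathcal O(y;h,s_h)-\mathcal O(-y;h,s_h)\}\to-2h(y/\|y\|)/\sigma.$$

Thus the $i$th summand is $-\sigma^{-1}r_i\,\omega'(r_i/\sigma)h(U_i)U_i+o_{\mathbb P}(1)$, uniformly for $r_i/\sigma$ in compact sets avoiding $0$ and the exceptional points of $\omega$. All summands are uniformly bounded by (B.4), and the fraction of excluded indices can be made arbitrarily small. The law of large numbers proves (B.5).

*Conclusion.* With probability tending to one, $\omega_i\le C(1+r_i)^{-2}$ for all $i$. Also, $\omega_i-\omega(r_i/\sigma)\to0$ in probability, uniformly for bounded $r_i$. Hence, in probability,

$$n^{-1}\sum_i\omega_i\to\mathbb E\,\omega(S/\sigma),\qquad n^{-1}\sum_i\omega_iY_iY_i^\top\to p^{-1}\mathbb E\{S^2\omega(S/\sigma)\}\,I.$$

Combining this with (B.2) and (B.5), we obtain $V\to I$ and the expansion of $m$, with $\alpha(0)=0$ and

$$\alpha(r)=\frac{\omega(r/\sigma)+\lambda/\{(p-1)\varrho r\}}{\mathbb E\,\omega(S/\sigma)},\qquad r>0.\qquad ∎$$

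**Proof of Theorem 4.1.** The radii $S_i$ satisfy the hypotheses of Lemma B.1 almost surely. The directions $Z_i/S_i$ are uniform and independent of them. Conditioning on the radii and using equivariance gives A1 and A2.

With $B_n,b_n$ as in the proof of Theorem 3.1, we have $\widehat S_i=\|B_n^\top(Z_i-b_n)\|$. So the empirical law of the $\widehat S_i$ converges weakly, in probability, to the law of $S$.

Under (DS) we must also check (B.1). For large $K$ and $n$, with probability close to one, $\widehat S_i\ge(S_i-K/\sqrt n)/2$ for all $i$. Considering separately $S_i\ge2K/\sqrt n$ and $S_i<2K/\sqrt n$, we get

$$\min(1/\widehat S_i,\sqrt n)\le(4+2K)/S_i.$$

This controls the terms with $S_i\le\eta$, because $\mathbb E(1/S)<\infty$. For the remaining terms, $\max_{S_i>\eta}|1/\widehat S_i-1/S_i|\to0$ in probability. Hence (B.1) holds in probability for $r_i=\widehat S_i$.

Every subsequence thus has a further subsequence along which, for almost all data, Lemma B.1 applies to the bootstrap sample. Along it, apply Lemma A.2 conditionally, with $Z_{in}=X_i^\star$, $B_n=(V^\star)^{-1/2}$, $b_n=m^\star$ and $D_n=0$. This gives tightness in $\mathbb B_{\phi_0}$ and

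$$W_n^\star=n^{-1/2}\sum_ik(\cdot,\cdot,X_i^\star)+o_{\mathbb P^\star}(1).$$

As a function of $z$, $k(t,a,z)$ is bounded, odd and continuous away from $0$. The covariances therefore converge to those of $W$, and Lindeberg's theorem identifies the limit as $W$. The bound (A.6) also holds for $W_n^\star$, so $T_n^\star$ converges conditionally to $T$. By the subsequence principle, both convergences hold in probability along the full sequence.

Finally, $T$ is the squared norm of a centred Gaussian element of $L^2(w\otimes v)$. This element is not zero: for $tS\ne0$, the function $x\mapsto\sin(tSx)$ is not linear on $(-1,1)$, so $k(t,\cdot,Z)\neq0$. Thus $T$ is a nontrivial weighted sum of independent $\chi_1^2$ variables, and its distribution function $F_T$ is continuous.

Pólya's theorem now gives the uniform convergence. The $p$-value equals $1-F_T(T_n)+o_{\mathbb P}(1)$, which is asymptotically uniform. ∎

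## Appendix C: Proof of the maximal inequalities

Let $x_1,\dots,x_n\in\mathbb R^p$ be fixed, let $\varepsilon_j$ be independent symmetric signs, and put

$$\xi(u)=n^{-1/2}\sum_j\varepsilon_j\,e^{\mathrm iu^\top x_j}.$$

**Lemma C.1.** *For every integer $\nu\ge1$,*

$$\mathbb E\sup_{A\in\mathbb R^{p\times p}}\|\xi(A\,\cdot)\|_{2\nu}^{2\nu}\le(C\nu)^\nu, \tag{C.1}$$

*where $C$ depends only on $p$. If $\max_j\|x_j\|\le e^\nu$, then*

$$\mathbb E\sup_{\|u\|\le K}|\xi(u)|^{2\nu}\le(C_K\nu)^\nu, \tag{C.2}$$

*where $C_K$ depends only on $p$ and $K$.*

**Proof.** We have $\int e^{\mathrm ia^\top y}dv(a)=\Omega(\|y\|)$ and $|\Omega'|\le1$. Since $p\ge2$, the standard estimate for Bessel functions gives $|\Omega(r)|\le Cr^{-1/2}$ for $r>0$.

Let $\mathcal G$ be the class of functions $x\mapsto\Omega(\|A^\top x\|)$, $A\in\mathbb R^{p\times p}$. We first show that there is $d_p\ge1$ such that, for every probability $Q$,

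$$N(\eta,\mathcal G,L^2(Q))\le C\eta^{-d_p},\qquad0<\eta\le2. \tag{C.3}$$

The functions $\|A^\top x\|^2$ lie in a finite-dimensional vector space. So the functions $\min(\|A^\top x\|,1)$ form a VC-subgraph class, whose covering numbers are polynomial in $1/\eta$ uniformly in $Q$ (VW, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7). By scaling, the functions $\min(\|A^\top x\|,R)$ have $\eta$-covering numbers polynomial in $R/\eta$. Take $R=\eta^{-2}$. Then $|\Omega(r)-\Omega(\min(r,R))|\le C\eta$, and $\Omega$ is $1$-Lipschitz. This proves (C.3).

For $\mathbf j=(j_1,\dots,j_{2\nu})\in\{1,\dots,n\}^{2\nu}$ and a real function $g$, put

$$\varepsilon_{\mathbf j}=\prod_{l=1}^{2\nu}\varepsilon_{j_l},\qquad x_{\mathbf j}=\sum_{l=1}^\nu(x_{j_l}-x_{j_{\nu+l}}),\qquad L(g)=n^{-\nu}\sum_{\mathbf j}\varepsilon_{\mathbf j}\,g(x_{\mathbf j}).$$

Expanding $|\xi|^{2\nu}$ and integrating over the sphere shows that

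$$\sup_A\|\xi(A\,\cdot)\|_{2\nu}^{2\nu}=\sup_{g\in\mathcal G}L(g).$$

All the numbers $\mathbb E\,\varepsilon_{\mathbf j}\varepsilon_{\mathbf j'}$ are nonnegative. The inequality $2|st|\le s^2+t^2$ therefore gives

$$\mathbb E L(g)^2\le\sum_{\mathbf j}\pi_{\mathbf j}\,g(x_{\mathbf j})^2,\qquad\pi_{\mathbf j}=n^{-2\nu}\sum_{\mathbf j'}\mathbb E\,\varepsilon_{\mathbf j}\varepsilon_{\mathbf j'}.$$

The total weight is

$$\sum_{\mathbf j}\pi_{\mathbf j}=\mathbb E\Big(n^{-1/2}\sum_j\varepsilon_j\Big)^{4\nu}\le(4\nu)^{2\nu}.$$

Let $Q$ be the probability proportional to $\sum_{\mathbf j}\pi_{\mathbf j}\delta_{x_{\mathbf j}}$. By the inequality of Bonami (1970), for $r\ge2$, the $L^r$ norm of a polynomial of degree at most $2\nu$ in independent signs is at most $(r-1)^\nu$ times its $L^2$ norm. Hence, for every $g$,

$$(\mathbb E|L(g)|^r)^{1/r}\le(4\nu r)^\nu\,\|g\|_{L^2(Q)}.$$

Take $r=2d_p$, which does not depend on $\nu$. By (C.3), $\int_0^2N(\eta,\mathcal G,L^2(Q))^{1/r}d\eta\le C$. Since $L$ is linear, the chaining bound gives

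$$\mathbb E\sup_{g\in\mathcal G}|L(g)|\le C(8\nu d_p)^\nu.$$

This proves (C.1).

For (C.2), cover $\{\|u\|\le K\}$ by at most $C_Ke^{p\nu}$ balls of radius $e^{-\nu}$. The increments of $\xi$ are sub-Gaussian with respect to $Ce^\nu\|u-u'\|$. By chaining, the supremum of $|\xi|$ on each small ball has sub-Gaussian norm at most $C$. Its moment of order $2\nu$ is thus at most $(C\nu)^\nu$. Summing over the balls gives (C.2). ∎

We need these bounds for many $\nu$ at once. Suppose that $\zeta_\nu\ge0$ and $\mathbb E\zeta_\nu^{2\nu}\le(C\nu)^\nu$ for all $\nu$ in some set of positive integers. Then

$$\mathbb E\sup_\nu\frac{\zeta_\nu^2}{2C\nu}\le1+\sum_\nu\mathbb E\Big(\frac{\zeta_\nu^2}{2C\nu}\Big)^\nu\le2. \tag{C.4}$$

**Proof of (5) and of Lemma A.1 a).** Taking $\nu=\lceil q/2\rceil$ in (C.1) and using (C.4), we obtain

$$\mathbb E\sup_A\|\xi(A\,\cdot)\|_{(\phi_0)}^2\le C.$$

Symmetrization and conditioning on the sample give (5).

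For Lemma A.1 a), let $N$ be the number of $Z_i$ with $\|Z_i\|>M$. The symmetrized process is $\sqrt{N/n}$ times the imaginary part of the sum $\xi$ formed from those $N$ points. The bound is therefore $C\,\mathbb EN/n$. ∎

**Proof of Lemma A.1 b).** We split the radii into doubly exponential blocks, a device from the theory of random Fourier series (Kahane, 1985). By symmetry we may replace $Z_i$ by $\varepsilon_iZ_i$. Put $\widehat\tau_j^{\,2}=n^{-1}\#\{i:S_i>R_j\}$.

Condition on the $Z_i$ and take $\nu=4^{j+1}$. Apply (C.1) to the points with $S_i>R_j$, and (C.2) to those with $R_j<S_i\le R_{j+1}=e^\nu$. By (C.4), there is a random variable $\Theta$ with $\mathbb E\Theta^2\le C_K$ such that, simultaneously for all $j\ge0$,

$$\sup_A\|G_n^{R_j}(A\,\cdot)\|_{4^{j+1}}+\sup_{\|u\|\le K}\big|G_n^{R_j}(u)-G_n^{R_{j+1}}(u)\big|\le\Theta\,2^j\,\widehat\tau_j. \tag{C.5}$$

Over the indices with $\tau_j>0$, the ratios $\widehat\tau_j^{\,2}/\tau_j^2$ form a nonnegative martingale in $j$ with mean one. This is because each count is a binomial thinning of the previous one. Hence $\Lambda=\sup_j\widehat\tau_j/\tau_j$ satisfies $\mathbb P(\Lambda>x)\le x^{-2}$. If $\tau_j=0$, then $\widehat\tau_j=0$ a.s.

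Fix $m\ge0$ and define

$$J_m(q)=\int_0^{\sqrt q}\min\{\tau(y),\tau_m\}\,dy.$$

If $q>4^m$, choose $l\ge m$ with $4^l<q\le4^{l+1}$. Write

$$G_n^{R_m}=\sum_{j=m}^{l-1}\big(G_n^{R_j}-G_n^{R_{j+1}}\big)+G_n^{R_l}.$$

By (C.5),

$$\sup_{\|A\|\le K}\|G_n^{R_m}(A\,\cdot)\|_q\le\Theta\Lambda\sum_{j=m}^l2^j\tau_j\le2\,\Theta\Lambda\,J_m(q).$$

If $q\le4^m$, part a) bounds the same quantity by $\Theta'\sqrt q\,\tau_m=\Theta'J_m(q)$. Here $\Theta'$ does not depend on $q$, and $\mathbb E\Theta'^2\le C$. Therefore

$$\sup_{\|A\|\le K}\|G_n^{R_m}(A\,\cdot)\|_{(\phi)}\le(2\Theta\Lambda+\Theta')\,\sup_{q\ge2}\frac{J_m(q)}{\phi(q)}.$$

The random factor is bounded in probability, uniformly in $n$ and $m$.

It remains to see that the last supremum tends to $0$ as $m\to\infty$. If $J$ is bounded, then $J_m(\infty)\to0$ by dominated convergence. If $J(q)/\phi(q)\to0$, it follows from $J_m(q)\le\min\{J(q),\tau_m\sqrt q\}$ and $\tau_m\to0$. Taking $M=R_m$ with $m$ large proves (A.1). ∎
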